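# Why Does Ranking under Heterogeneity Take Logarithmically Many Repeated Comparisons? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of ranking models by average utility when every user and task has its own Bradley–Terry preferences. Aiyer and Shao (2026) proved that resolving utility gaps of size $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ repeated comparisons per user-task context. We give a short, elementary proof of their theorem. For the lower bound, we place the users at the $k$th roots of unity. Fewer than $k$ comparisons cannot detect a rotation of this population, and its utility gap can be read off from the factorization of $1-x^k$. No approximation theory is needed. For the upper bound, we repeat a comparison until its outcome changes and report a signed harmonic number. This deterministic rule also attains their bound on the number of contexts, with $O(1)$ comparisons per context in expectation.

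## 1 Introduction

Model leaderboards are built from pairwise votes, cast by users who disagree with one another. Under the Bradley–Terry (BT) model, a vote is a coin flip whose log-odds are proportional to the voter's utility difference. One vote per user reveals the average bias of these coins, whereas the ranking by average utility depends on their average log-odds. Gölz, Haghtalab and Yang (2025) showed that this mismatch can make the best model unidentifiable.

Aiyer and Shao (2026) determined how much repetition repairs the problem: $\Theta(\log(1/\varepsilon))$ comparisons per context, when the average utilities are $\varepsilon$-separated. Theirs is the only proof we know of. Its lower bound starts from a best polynomial approximation to the logit. Chebyshev's alternation theorem and Lagrange interpolation then give a signed measure, which is symmetrized and split into two populations. A separate argument with Chebyshev coefficients bounds the utility gap of these populations. This leads us to ask:

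*Can the hard populations be written down directly, so that their utility gap is a one-line computation?*

They can. The probability of any sequence of votes is a polynomial in the coin's bias, and the average log-odds is the logarithm of a product. Both sums of polynomials and products of linear factors are easy to evaluate over roots of unity.

**Our Contributions.** We reprove the characterization of the optimal repetition budget, Theorem 3.6 of Aiyer and Shao, in the same model and for every $\beta>0$ and $\delta<1/2$. We do not revisit their results on particular MLE-based algorithms.

- **An Explicit Lower Bound.** The hard population has $k$ equally likely user types. Two identities for roots of unity replace all the approximation theory above. Our finite instances have exactly the intended gap, so the lower bound also needs no concentration inequality.
- **A First-Run Algorithm.** Stopping at the first change of outcome gives the guarantees of their truncated Russian Roulette algorithm, without random truncation levels or conditioning on win counts.
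- **Two Extensions.** The construction adapts to every fixed number of models, and it determines the optimal budget up to an additive constant. The main proof uses neither fact.

Appendices B and C contain the whole proof. Appendix A identifies the ideas taken from earlier work.

## 2 Problem Setup

**Data model.** We use the model of Aiyer and Shao. Fix $\beta>0$ and a set $\mathcal M$ of $M\ge2$ models, and let $\sigma(x)=1/(1+e^{-x})$. An *instance* consists of a distribution over users and, for each user $i$, a distribution over tasks and utilities $u_i(t,m)\in[0,1]$. Write $\bar u(m)=\mathbb E[u_i(t,m)]$ for the average over a random *context* $(i,t)$, and let
$$\Delta=\min_{m\ne m'}|\bar u(m)-\bar u(m')|.$$

A dataset with parameters $(n,d)$ has $n$ independent records. Each record contains a random context $(i,t)$, a pair $\{m,m'\}$ drawn independently from a distribution $\mathcal C$, and $d$ conditionally independent comparisons of that pair. Model $m$ wins each comparison with probability $\sigma\big(\beta(u_i(t,m)-u_i(t,m'))\big)$. The algorithm sees the identities of users and tasks.

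**Ranking Recovery and Repetition Budget.** An algorithm, possibly randomized, *succeeds* if it lists the models in decreasing order of $\bar u$.

**Definition 2.1.** Let $\varepsilon,\delta\in(0,1)$. A positive integer $d$ is *$(\varepsilon,\delta)$-sufficient* for an algorithm if, for some finite $n$ and some $\mathcal C$, the algorithm succeeds with probability at least $1-\delta$ on every instance with $\Delta\ge\varepsilon$. The optimal repetition budget $d^\star(\varepsilon,\delta)$ is the least $d$ that is sufficient for some algorithm.

In particular, $n$ cannot depend on the size of the user population. Implicit constants may depend on $\beta$, and asymptotic statements refer to $\varepsilon\to0$.

## 3 Ranking Algorithm and Analyses

We describe the algorithm first and then the populations that show it has optimal order.

### 3.1 First-Run Estimator

Fix a reference model $m_0$. In a context that compares $m$ with $m_0$, read the outcomes until one differs from the first or all $d$ are used. If the opening run of identical outcomes has length $L$, estimate the utility difference by
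$$Z=\pm\frac1\beta\Big(1+\frac12+\dots+\frac1L\Big),\tag{1}$$
with the plus sign when $m$ wins the run. The algorithm $\mathcal A_{\rm RUN}$ ranks models by averaging these estimates over contexts. Appendix B.1 gives the formal definition.

**Theorem 3.1.** *For all $\varepsilon,\delta\in(0,1)$, the budget*
$$d_\varepsilon=\left\lceil\frac{\log\big(4e^\beta/(\beta\varepsilon)\big)}{\log(1/\sigma(\beta))}\right\rceil=O\Big(\log\frac1\varepsilon\Big)$$
*is $(\varepsilon,\delta)$-sufficient for $\mathcal A_{\rm RUN}$. The algorithm reads at most $2+e^\beta$ comparisons per context in expectation.*

**Corollary 3.2.** *Theorem 3.1 holds with $n=O\big(\frac{M}{\varepsilon^2}\log\frac M\delta\big)$ contexts. The total number of comparisons read is $O(n)$ in expectation and $O(n\log(1/\varepsilon))$ in the worst case.*

The estimator works because, when $m$ wins each comparison with probability $p$, the term $1/\ell$ enters (1) positively with probability $p^\ell$ and negatively with probability $(1-p)^\ell$. Summing over $\ell$ gives the first $d$ terms of a series for $\log\frac p{1-p}$.

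### 3.2 Lower Bound on Repeated Comparisons

No algorithm improves on this budget by more than a constant factor. Throughout, let $r=\tanh(\beta/4)\in(0,1)$.

**Theorem 3.3** (Aiyer and Shao, 2026, Theorem 3.6). *For every $\delta\in(0,1/2)$,*
$$d^\star(\varepsilon,\delta)=\Theta\Big(\log\frac1\varepsilon\Big).$$
*Explicitly, for every $\varepsilon\in(0,1)$ we have $d^\star(\varepsilon,\delta)\le d_\varepsilon$, and already with two models and one task,*
$$d^\star(\varepsilon,\delta)>\frac{\log\big(4/(\beta\varepsilon)\big)}{\log(2/r)}-2 .$$

Call the two models $A$ and $B$. We give each user a *type* $z$ on the complex unit circle, with BT weights $|1+rz|^2$ for $A$ and $|1-rz|^2$ for $B$. For odd $k>d$, one population is uniform on the regular polygon $\{z:z^k=1\}$, and the other is its rotation by a half-turn. The half-turn swaps the two weights, so it reverses the ranking. However, the probability of any $d$ outcomes is a trigonometric polynomial of degree less than $k$, and rotating the polygon does not change the average of such a polynomial.

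For example, take $k=3$ and $\beta=1$. One third of the users favor $A$ by $1$, and the rest favor $B$ by about $0.471$. Thus $A$ leads by about $0.02$, yet two comparisons per user cannot tell this population from its mirror image.

## Appendix A Additional Related Works

Our upper bound is a streamlining of known ideas. Estimating $\log p$ by a harmonic number of a waiting time goes back to DeGroot (1959); see also van Opheusden et al. (2020). Mendo (2024) estimates log-odds by subtracting two independent estimates of this kind. The reference model and the truncated series are from Aiyer and Shao. The statistic (1) also appears in their analysis of the unconstrained MLE, as an auxiliary sum of products. We use it as the estimator itself. Its terms vanish after the first change of outcome, which makes Russian Roulette unnecessary.

Our lower bound keeps their plan of matching moments and then hiding types in a large random population. The substitution $r=\tanh(\beta/4)$ and the expressions $1+r^2\pm2r\cos\theta$ occur in their Chebyshev expansion of the logit. Matching moments with equally spaced angles is classical quadrature. Jin et al. (2023, Remark 2.4 and Appendix B) use it, in the form of cycle spectra, to sharpen a Wasserstein lower bound of Kong and Valiant (2017). What we add is that on these points the average BT utility gap has a closed form, so the extremal approximation problem can be skipped.

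That $d$ flips per coin reveal $d$ moments of a population of coins also underlies Tian et al. (2017). Chernozhukov et al. (2013) combine this fact with polynomial approximation to show that identified sets in logit panel models shrink exponentially.

## Appendix B First-Run Algorithm

### B.1 Formal Definition of $\mathcal A_{\rm RUN}$

**Estimator.** Let $\mathcal C$ be uniform on the $M-1$ pairs $\{m,m_0\}$ with $m\ne m_0$. Let $Z_j$ be the statistic (1) computed from record $j$.

**Aggregation.** For $m\ne m_0$, set $X_j(m)=(M-1)Z_j$ if record $j$ compares $m$ with $m_0$, and $X_j(m)=0$ otherwise. Rank the models in decreasing order of
$$\hat g(m)=\frac1n\sum_{j=1}^nX_j(m),\qquad \hat g(m_0)=0,$$
breaking ties arbitrarily.

### B.2 Proof of Theorem 3.1

Let $d=d_\varepsilon$ and $s=\sigma(\beta)$, so that $s/(1-s)=e^\beta$. Fix a context and a pair $\{m,m_0\}$, with utility difference $D\in[-1,1]$. Both $p=\sigma(\beta D)$ and $q=1-p$ are at most $s$.

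For $\ell\le d$, model $m$ wins the first $\ell$ comparisons with probability $p^\ell$ and loses them all with probability $q^\ell$. Hence
$$\mathbb E[Z]=\frac1\beta\sum_{\ell=1}^d\frac{p^\ell-q^\ell}{\ell},\qquad\text{while}\qquad D=\frac1\beta\log\frac{1-q}{1-p}=\frac1\beta\sum_{\ell=1}^\infty\frac{p^\ell-q^\ell}{\ell}.$$
Therefore
$$|\mathbb E[Z]-D|\le\frac1\beta\sum_{\ell>d}s^\ell=\frac{e^\beta s^d}\beta\le\frac\varepsilon4 .$$
The algorithm reads at most $L+1$ comparisons, and
$$\mathbb E[L]=\sum_{\ell=1}^d(p^\ell+q^\ell)\le\sum_{\ell\ge1}s^{\ell-1}=1+e^\beta.\tag{2}$$

Now let the context and pair be random. For each $m\ne m_0$, the variables $X_j(m)$ are i.i.d., are bounded in absolute value by $Md/\beta$, and have mean within $\varepsilon/4$ of $\bar u(m)-\bar u(m_0)$. By Chebyshev's inequality, there is an $n$, independent of the instance, for which
$$\mathbb P\big(|\hat g(m)-\mathbb E[\hat g(m)]|\ge\varepsilon/4\big)\le\delta/M.\tag{3}$$
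With probability at least $1-\delta$, every $\hat g(m)$ then differs from $\bar u(m)-\bar u(m_0)$ by less than $\varepsilon/2$. Since $\Delta\ge\varepsilon$, the ranking is correct. $\qquad\blacksquare$

### B.3 Proof of Corollary 3.2

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2). For i.i.d. variables with $|X_j|\le b$ and $\mathbb E[X_j^2]\le v$, it gives
$$\mathbb P\Big(\Big|\frac1n\sum_{j=1}^nX_j-\mathbb E[X_1]\Big|\ge x\Big)\le2\exp\Big(-\frac{nx^2}{2v+4bx/3}\Big).$$
Since $|Z|\le2\sqrt L/\beta$, equation (2) allows $v=4M(1+e^\beta)/\beta^2$. Take $b=Md_\varepsilon/\beta$ and $x=\varepsilon/4$. The denominator is $O(M)$, because $\varepsilon d_\varepsilon=O(1)$. So (3) holds with $n=O(M\varepsilon^{-2}\log(M/\delta))$, and the comparison counts follow from Theorem 3.1. $\qquad\blacksquare$

## Appendix C Lower Bound

Consider two models $A,B$ and one task. For a complex number $z$ with $|z|=1$, define
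$$f(z)=\frac2\beta\log\frac{|1+rz|}{1-r}.$$
Since $1-r\le|1+rz|\le1+r$ and $\frac{1+r}{1-r}=e^{\beta/2}$, we have $f(z)\in[0,1]$. A user of *type* $z$ has utility $f(z)$ for $A$ and $f(-z)$ for $B$. This user picks $A$ with probability
$$p(z)=\frac{|1+rz|^2}{|1+rz|^2+|1-rz|^2}=\frac12+\frac{r\,(z+z^{-1})}{2(1+r^2)}.\tag{4}$$

**Proposition C.1.** *Let $k>d$ be odd and let $G=\{z:z^k=1\}$. For a sign $\tau\in\{+1,-1\}$, draw a user's type $z$ uniformly from $\tau G$.*

*(a) The joint law of $d$ comparisons by this user does not depend on $\tau$.*

*(b) The expected utility difference is $\mathbb E[f(z)-f(-z)]=\tau\gamma_k$, where*
$$\gamma_k=\frac2{\beta k}\log\frac{1+r^k}{1-r^k}\ \ge\ \frac{4r^k}{\beta k}.$$

*Proof.* (a) Given $z$, a sequence of outcomes with $w$ wins for $A$ has probability $p(z)^w(1-p(z))^{d-w}$. By (4), this is a linear combination of $z^{-d},\dots,z^{d}$. For $0<|\ell|<k$, the average of $z^\ell$ over $\tau G$ is zero. So for either sign, the probability of the sequence is the coefficient of $z^0$.

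(b) We have $\prod_{z\in G}(1-xz)=1-x^k$. Setting $x=-r$ and $x=r$, and using that $k$ is odd,
$$\frac1k\sum_{z\in G}\big(f(z)-f(-z)\big)=\frac2{\beta k}\log\Big|\prod_{z\in G}\frac{1+rz}{1-rz}\Big|=\frac2{\beta k}\log\frac{1+r^k}{1-r^k}.$$
Replacing $G$ by $-G$ negates the sum. Finally, $\log\frac{1+x}{1-x}\ge2x$ on $[0,1)$. $\qquad\blacksquare$

It remains to ensure that user identities, which the algorithm sees, do not reveal types.

*Proof of Theorem 3.3.* The upper bound is Theorem 3.1. For the lower bound, let $d$ be $(\varepsilon,\delta)$-sufficient for some algorithm that uses $n$ contexts. Let $k\in\{d+1,d+2\}$ be odd, and suppose for contradiction that $\varepsilon\le\gamma_k$.

Take the users to be uniform on $\{1,\dots,N\}\times G$, viewed as $N$ blocks of size $k$. For a sign $\tau$ and a vector $\xi\in G^N$, let $\mathcal I(\tau,\xi)$ be the instance in which user $(b,\omega)$ has type $\tau\xi_b\omega$. Each block contains each type in $\tau G$ once, so $\bar u(A)-\bar u(B)=\tau\gamma_k$ by part (b). The algorithm therefore ranks $A$ first with probability at least $1-\delta$ on every $\mathcal I(+1,\xi)$, and at most $\delta$ on every $\mathcal I(-1,\xi)$.

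Now draw $\xi$ uniformly from $G^N$. The $n$ sampled users are independent of $\xi$, and their law does not depend on $\tau$. Condition on them. If they lie in distinct blocks, their types are independent and uniform on $\tau G$, so by part (a) the dataset has the same conditional law for both signs. Two of them share a block with probability at most $\binom n2/N$. Hence
$$1-2\delta\le\binom n2\Big/N,$$
which is false for large $N$.

It follows that
$$\varepsilon>\gamma_k\ge\frac{4r^k}{\beta k}\ge\frac4\beta\Big(\frac r2\Big)^{d+2},$$
where the last step uses $k\le2^k$ and $k\le d+2$. Taking logarithms gives the stated bound. $\qquad\blacksquare$

## Appendix D Extensions

### D.1 Any Number of Models

The lower bound above, like the original, uses two models. Adding a second task extends it to every fixed $M$.

**Proposition D.1.** *Let $M\ge3$, $\varepsilon\le1/(4M)$ and $\delta<1/2$. If $d$ is $(\varepsilon,\delta)$-sufficient for some algorithm, then $\varepsilon>\gamma_k/2$ for every odd $k>d$.*

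*Proof.* Suppose that $\lambda=\varepsilon/\gamma_k\le1/2$. Name the models $A,B,C_1,\dots,C_{M-2}$, and assign types as in $\mathcal I(\tau,\xi)$. Every user draws task $t$ with probability $\lambda$ and task $t'$ otherwise.

- On $t$, a user of type $z$ has utility $f(z)$ for $A$ and $f(-z)$ for every other model.
- On $t'$, every user has utility $0$ for $A$ and $B$, and $\ell/(M-2)$ for $C_\ell$.

Then $\bar u(A)-\bar u(B)=\tau\varepsilon$ and $\bar u(C_\ell)-\bar u(B)=(1-\lambda)\ell/(M-2)$. Since $(1-\lambda)/(M-2)\ge2\varepsilon$, we have $\Delta=\varepsilon$.

For any $\mathcal C$, the sampled tasks and pairs carry no information about $(\tau,\xi)$, so we condition on them along with the users. A record that involves $A$ on task $t$ has win probability $p(z)$ for $A$. In every other record, the win probability does not depend on the type. The block argument of Appendix C therefore again gives $1-2\delta\le\binom n2/N$ for all $N$, a contradiction. $\qquad\blacksquare$

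### D.2 The Budget up to an Additive Constant

The polygon populations are essentially the hardest possible. To see this, we use as an estimator the expansion that Aiyer and Shao use for their lower bound.

**Proposition D.2.** *For fixed $M\ge2$ and $\delta\in(0,1/2)$,*
$$d^\star(\varepsilon,\delta)=\frac{\log(1/\varepsilon)-\log\log(1/\varepsilon)}{\log\coth(\beta/4)}+O(1).$$

*Proof.* Let $\phi(x)=r^x/x$ for $x>0$. By Appendix C and Proposition D.1, when $\varepsilon\le1/(4M)$ every sufficient $d$ satisfies $\phi(d+2)<\beta\varepsilon/2$.

Conversely, $f(z)-f(-z)$ is continuous on the unit circle and equals $\pm1$ at $z=\pm1$. So every utility difference $D\in[-1,1]$ can be written as
$$D=f(z)-f(-z)=\frac2\beta\sum_{\ell\ge1\text{ odd}}\frac{r^\ell}\ell\,(z^\ell+z^{-\ell})$$
for some $|z|=1$, by the Taylor series of $\log(1\pm rz)$.

Each $z^\ell+z^{-\ell}$ is a real polynomial of degree $\ell$ in $z+z^{-1}$, and hence, by (4), in the win probability $p$. The terms with $\ell\le d$ thus add up to a polynomial $\sum_{\ell=0}^dc_\ell p^\ell$ whose coefficients depend only on $\beta$ and $d$. If $y_1,\dots,y_d$ are the win indicators, the bounded statistic $\sum_{\ell=0}^dc_\ell\,y_1\cdots y_\ell$ has this polynomial as its mean. Its bias is therefore at most $4\phi(d)/(\beta(1-r))$.

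The aggregation step in Appendix B.2 needs only a bounded statistic with bias at most $\varepsilon/4$. So $d$ is sufficient once $\phi(d)\le\beta(1-r)\varepsilon/16$.

Since $\phi(x+c)\le r^c\phi(x)$ for $c\ge0$, the two bounds give $d^\star=x+O(1)$, where $\phi(x)=\varepsilon$. This equation reads $x\log(1/r)+\log x=\log(1/\varepsilon)$. It implies $\log x=\log\log(1/\varepsilon)+O(1)$, and the formula follows. $\qquad\blacksquare$
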